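# Optimal Numbers of Subproblems for Locally Minimizing a Convex Function under Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Liu proved that their extreme point algorithm finds a locally optimal solution of a mathematical program with a smooth convex objective and $m$ linear complementarity constraints in finitely many iterations. We show that it may solve $2^m-1$ convex subproblems, and we determine how many are needed. Suppose that a feasible point is given and that the objective attains its minimum on every nonempty piece of the feasible set. Without any constraint qualification, a randomized algorithm finds an exact locally optimal solution with at most $2\cdot2^{m/2}$ subproblems in expectation and a single first-order descent test. A deterministic algorithm needs $O(2^m/\sqrt m)$ subproblems and tests. Both subproblem counts are optimal up to constant factors among methods that access the objective through convex subproblems over the relaxed feasible region. For rational quadratic programs with nondegenerate constraints, the expected running time is $2^{m/2}$ times a polynomial.

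**Key words:** Mathematical programs with equilibrium constraints, Linear complementarity, Local optimality, Randomized algorithm, Oracle complexity

## 1. Introduction

The feasible set of a mathematical program with linear complementarity constraints (MPLCC) is a union of $2^m$ polyhedral pieces, where $m$ is the number of complementary pairs [13]. When the objective is convex, a global solution can therefore be found by solving $2^m$ convex programs. Local algorithms are meant to avoid this enumeration.

Zhang and Liu [19, Theorem 4.1] proved that an extreme point algorithm reaches a locally optimal solution in finitely many iterations, with no constraint qualification. Each iteration searches for a descent direction and solves at most one convex program on a feasible face. Later methods include pivoting for linear objectives [7], a method that solves finitely many branch problems for nonlinear data under a constraint qualification [15], and the random sampling of pieces through the current point [9]. To our knowledge, none of these has a worst-case bound of smaller order than $2^m$ on the number of subproblems. Thus the guarantees for a local solution have been no better than those for a global one. In linear bilevel programming, recognizing and finding local solutions are NP-hard in general [16, 18], although one can be found in polynomial time when there is a single upper level variable and no coupling constraint [17].

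More is known about local search on graphs. Aldous [2] showed that descent from the best of many random vertices finds a local minimum on the $m$-cube with $O(\sqrt m\,2^{m/2})$ function values. After work of Aaronson [1], S. Zhang [20] proved this order to be optimal. Llewellyn, Tovey and Trick [12] analyzed deterministic search by separators and an adversary argument; see also [3]. Fearnley et al. [8] applied Aldous' method to P-matrix linear complementarity problems. We take the random start, the separator method, the adversary and the hidden random walk from these papers.

Two difficulties arise for MPLCC. First, one point may lie in exponentially many pieces, so every descent step may be as expensive as complete enumeration. Second, a convex function is far from an arbitrary assignment of values to pieces. One gradient or one relaxation can give information about many pieces at once, so lower bounds for graphs do not directly apply.

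In this paper we overcome both difficulties. We assume that a feasible point is given and that the subproblems on nonempty pieces have solutions. We prove that $2\cdot2^{m/2}$ subproblems in expectation and only one descent test suffice, and that $9\cdot2^m/\sqrt m$ subproblems and tests suffice deterministically. We then construct smooth strongly convex objectives for which any convex subproblem over the relaxed feasible region can be answered from the data of three pieces. It follows that both orders are optimal when the objective is accessed only through such subproblems. For each nondegenerate constraint system we also find the exact number of subproblems on feasible faces that a deterministic method needs in the worst case.

Section 2 fixes the notation. Section 3 states the algorithms and gives an example, and Section 4 proves the main theorem. Section 5 treats the descent test and the running time for quadratic objectives. Section 6 proves the lower bounds, and Section 7 concludes.

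## 2. Preliminaries

Write $z=(x,y)\in R^{n+m}$, where $m\ge1$, and put $w(z)=b_2-A_2x-B_2y\in R^m$. The problem MPLCC is

$$
\min\ F(z)\quad\text{s.t.}\quad A_1x+B_1y\le b_1,\quad y\ge0,\quad w(z)\ge0,\quad y^Tw(z)=0 .
$$

Let $\mathcal F$ be its feasible set. The relaxed feasible region $D$ is the polyhedron obtained by omitting the last equation. For a *pattern* $\sigma\in\{0,1\}^m$ define

$$
h_\sigma(z)=\sum_{\sigma_i=0}y_i+\sum_{\sigma_i=1}w_i(z),\qquad P_\sigma=\{z\in D\mid h_\sigma(z)=0\}.
$$

The affine function $h_\sigma$ is nonnegative on $D$. Hence the *pieces* $P_\sigma$ are faces of $D$, and their union is $\mathcal F$. The *subproblem* $(MP)_\sigma$ is to minimize $F$ on $P_\sigma$. Its value is $v(\sigma)$, with $v(\sigma)=+\infty$ if $P_\sigma$ is empty.

ASSUMPTION 2.1. The function $F$ is convex and continuously differentiable, and attains its minimum on every nonempty piece. A point $z_0\in\mathcal F$ is given.

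Attainment holds if $\mathcal F$ is bounded, if $F$ is coercive, or if $F$ is quadratic and bounded below on $\mathcal F$. The algorithm of [19] likewise presupposes a feasible start and minimizers on the faces that it selects. We do not need its assumption that faces have extreme points.

For $z\in\mathcal F$ let $\Sigma(z)=\{\sigma\mid z\in P_\sigma\}$. This is a subcube of $\{0,1\}^m$. Its free coordinates are the *biactive* indices, those with $y_i=w_i(z)=0$. The next lemma is standard; compare [19, Lemma 4.1] and [9, Proposition 1].

LEMMA 2.1. *A point $z\in\mathcal F$ is locally optimal if and only if $v(\sigma)=F(z)$ for all $\sigma\in\Sigma(z)$. For $\sigma\in\Sigma(z)$, we have $v(\sigma)<F(z)$ if and only if $\nabla F(z)^T(u-z)<0$ for some $u\in P_\sigma$.*

*Proof.* A small neighborhood of $z$ meets only the pieces that contain $z$. On each of them, local, global and first-order optimality coincide by convexity. □

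A *descent test* at $z$ either reports that $z$ is locally optimal or returns a pattern $\tau\in\Sigma(z)$ with $v(\tau)<F(z)$. It needs only $\nabla F(z)$ and the constraints. It corresponds to the search for a descent direction made in every iteration of [19].

The *defect* $\kappa(z)$ is the number of inequalities of $D$ active at $z$, minus the rank of their gradients. Put $\kappa=\max_{z\in\mathcal F}\kappa(z)$. The constraints are *nondegenerate* if $\kappa=0$, which is the usual MPEC-LICQ. For fixed matrices this holds for almost every $(b_1,b_2)$. Indeed, a linear dependence among active constraints cannot involve only the constraints $y\ge0$, so it imposes a nontrivial linear equation on $(b_1,b_2)$.

Let $Q_m$ be the graph on $\{0,1\}^m$ in which two patterns are adjacent when they differ in one coordinate. The *piece graph* $G$ has vertex set $V=\{\sigma\mid P_\sigma\ne\emptyset\}$, and its edges are the edges $\sigma\tau$ of $Q_m$ with $P_\sigma\cap P_\tau\neq\emptyset$. Each $\Sigma(z)$ is connected in $G$. We identify vertex sets with the subgraphs that they induce.

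Finally, we recall the *treedepth* $\operatorname{td}$ of a graph. It is zero for the empty graph, and it is the maximum over the components for a disconnected graph. For a connected graph $C$,

$$
\operatorname{td}(C)=1+\min_{\sigma\in C}\operatorname{td}(C-\sigma).
$$

## 3. Two Algorithms for MPLCC

The first algorithm is randomized.

ALGORITHM 3.1.

*Step 0.* Draw $r=\lfloor2^{m/2}\rfloor$ independent uniform patterns and solve their subproblems. Let $z_1$ be a best point among $z_0$ and the solutions found.

*Step 1.* Apply the descent test at $z_1$. If $z_1$ is locally optimal, return it. Otherwise let $\tau$ be the pattern found, let $z_2$ solve $(MP)_\tau$, and set $W_1=\{\tau\}$ and $k=2$.

*Step 2.* Set $W_k=\Sigma(z_k)$. Solve $(MP)_\sigma$ for all $\sigma\in W_k\setminus W_{k-1}$.

*Step 3.* If none of these subproblems has value below $F(z_k)$, return $z_k$. Otherwise let $z_{k+1}$ be a best solution among them, set $k=k+1$ and go to Step 2.

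Step 0 is the random start of [2]. It leaves few pieces with value below $F(z_1)$, but exponentially many pieces may have value equal to $F(z_1)$. Step 1 moves past these ties. From then on, every piece through an iterate is one of the few better pieces. The enumeration in Step 2 is therefore affordable, however degenerate the constraints are.

The second algorithm adapts the separator method of [12]. It works on a graph $\Gamma$, which is either $Q_m$ or a component of $G$.

ALGORITHM 3.2.

*Step 0.* Choose a vertex $\tau$ of $\Gamma$ with $P_\tau\neq\emptyset$. Set $C=\Gamma$ and $U=+\infty$.

*Step 1.* Select $\sigma\in C$ and solve $(MP)_\sigma$. If $v(\sigma)\ge U$, go to Step 3.

*Step 2.* Set $U=v(\sigma)$ and apply the descent test at the solution $z$. If $z$ is locally optimal, return it. Otherwise replace $\tau$ by the pattern found.

*Step 3.* Replace $C$ by the component of $C-\sigma$ that contains $\tau$, and go to Step 1.

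We consider two selection rules for Step 1.

The *depth rule* selects $\sigma$ with $\operatorname{td}(C-\sigma)=\operatorname{td}(C)-1$. Computing this choice can be expensive, but it does not involve $F$.

The *block rule* is explicit and uses $\Gamma=Q_m$. Put $s=\lfloor\log_2m\rfloor$ and fix disjoint index sets $I_1,\dots,I_s$ of sizes $m_j=\lfloor m/2^j\rfloor$. Let $L_j$ be the set of patterns with exactly $\lfloor m_j/2\rfloor$ ones in $I_j$, and let $L_{s+1}=\{0,1\}^m$. The rule selects $\sigma\in C\cap L_j$ with $j$ as small as possible.

EXAMPLE 3.1. Let $n=m=2$ and minimize $\sum_{i=1}^2\big((x_i-1)^2+(y_i+1)^2\big)$ subject to $x,y\ge0$ and $y^Tx=0$. Then $v(11)=4$, $v(01)=v(10)=3$ and $v(00)=2$. Suppose that $z_0=0$ and that Algorithm 3.1 draws $11$ twice. Then $z_1=0$, and the descent test may return $01$. The point $z_2$ has $x=(1,0)$ and $y=0$, so $W_2=\{00,01\}$. Only $(MP)_{00}$ is solved in Step 2, and it gives $z_3$ with $x=(1,1)$ and $y=0$. Since $W_3=\{00\}\subseteq W_2$, the algorithm returns $z_3$.

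## 4. Bounds on the Number of Subproblems

We begin with one lemma for each algorithm.

LEMMA 4.1. *Algorithm 3.1 returns a locally optimal solution. After Step 0 it solves no subproblem twice, and it solves only subproblems with $v(\sigma)<F(z_1)$.*

*Proof.* We show by induction that

$$
F(z_k)=\min_{\sigma\in W_{k-1}}v(\sigma)<F(z_{k-1})\qquad(k\ge2).\tag{4.1}
$$

This holds for $k=2$ by Step 1. Suppose that it holds for $k$. Every $\sigma\in W_k$ has $v(\sigma)\le F(z_k)$, and by (4.1) equality holds on $W_k\cap W_{k-1}$. If Step 3 stops, equality therefore holds on all of $W_k$, and $z_k$ is locally optimal by Lemma 2.1. Otherwise (4.1) holds for $k+1$. Since $v$ takes finitely many values, the algorithm stops.

Every pattern in any $W_k$ has value at most $F(z_2)<F(z_1)$. If $\sigma\in W_j$ and $j\le k-2$, then $v(\sigma)\ge F(z_{j+1})>F(z_k)$, so $\sigma\notin W_k$. Thus the sets $W_1,\ W_2\setminus W_1,\ W_3\setminus W_2,\dots$ are disjoint. □

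LEMMA 4.2. *With any selection rule, Algorithm 3.2 is well defined and returns a locally optimal solution.*

*Proof.* Let $S$ be the set of patterns selected so far. We claim that on each entry to Step 1:

(i) $C$ is a component of $\Gamma-S$;

(ii) $v(\rho)\ge U$ for all $\rho\in S$;

(iii) $\tau\in C$ and $v(\tau)<U$.

These statements hold initially. If $v(\sigma)\ge U$, then $\sigma\ne\tau$, and Step 3 preserves them.

Suppose that $v(\sigma)<U$. Every pattern in $\Sigma(z)$ has value at most $F(z)=v(\sigma)$, so $\Sigma(z)$ avoids $S$ by (ii). Since $\Sigma(z)$ is connected and contains $\sigma$, it lies in $C$. If the test returns a new $\tau$, then $\tau\in C$ and $v(\tau)<v(\sigma)$. In particular $\tau\ne\sigma$, and (i)–(iii) hold after Step 3.

The set $C$ shrinks strictly and never becomes empty. Hence the algorithm stops in Step 2. □

We can now prove the main result.

THEOREM 4.1. *Let Assumption 2.1 hold. No constraint qualification is required.*

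*(a) Algorithm 3.1 always returns a locally optimal solution of MPLCC with value at most $F(z_0)$. It makes one descent test and solves at most $2\cdot2^{m/2}$ subproblems in expectation.*

*(b) Algorithm 3.2 returns a locally optimal solution in at most $\operatorname{td}(\Gamma)$ iterations with the depth rule, and in at most $9\cdot2^m/\sqrt m$ iterations with the block rule. Each iteration solves one subproblem and makes at most one descent test.*

*Proof.* (a) Put $N=2^m$ and fix an ordering of the patterns by nondecreasing value. Let $Z$ be the number of patterns with $v(\sigma)<F(z_1)$. If $Z\ge j$, then none of the first $j$ patterns was drawn in Step 0. Therefore

$$
E[Z]\le\sum_{j=1}^N\Big(1-\frac jN\Big)^r\le N\int_0^1(1-t)^r\,dt=\frac N{r+1}\le\sqrt N .
$$

By Lemma 4.1, at most $r+Z$ subproblems are solved.

(b) With the depth rule, each execution of Step 3 lowers $\operatorname{td}(C)$, and $C$ stays nonempty. This gives the first bound.

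For the block rule, let phase $j$ consist of the iterations in which the least available index is $j$. The phases occur in increasing order because $C$ shrinks. At the start of phase $j$, the connected set $C$ avoids $L_1,\dots,L_{j-1}$. Hence, for each $i<j$, the number of ones in $I_i$ stays strictly on one side of $\lfloor m_i/2\rfloor$ throughout $C$. At most half of the assignments to $I_i$ satisfy such a condition.

The blocks are disjoint, and $\binom{a}{\lfloor a/2\rfloor}\le2^a/\sqrt a$ for $a\ge1$. So a phase $j\le s$ has at most $2^{m-j+1}/\sqrt{m_j}$ iterations, and phase $s+1$ has at most $2^{m-s}$. Since $m_j\ge m/2^{j+1}$ and $2^s>m/2$, the total is at most

$$
\frac{2^m}{\sqrt m}\sum_{j\ge1}2^{(3-j)/2}+\frac{2\cdot2^m}{m}<\frac{9\cdot2^m}{\sqrt m}.\qquad\square
$$

## 5. The Descent Test

To obtain a running time from Theorem 4.1(a), we must account for its one descent test. We combine a Carathéodory-type reduction with universal sets, as is customary in parameterized algorithms.

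LEMMA 5.1. *Let $z\in\mathcal F$ and $\tau\in\Sigma(z)$ with $v(\tau)<F(z)$. There is a set $J$ of at most $\kappa(z)+1$ biactive indices such that $v(\sigma)<F(z)$ for every $\sigma\in\Sigma(z)$ that agrees with $\tau$ on $J$.*

*Proof.* For a direction $d$, let $a(d)$ be the vector of rates of change of the slacks of the inequalities active at $z$. The range of the linear map $a$ has codimension $\kappa(z)$. Among the directions feasible for $P_\tau$ at $z$ with $\nabla F(z)^Td<0$, choose one for which the support $S$ of $a(d)$ is smallest.

Suppose that $|S|\ge\kappa(z)+2$. Then the range of $a$ contains two independent vectors supported in $S$. A combination $e$ of their preimages satisfies $\nabla F(z)^Te=0$ and $a(e)\ne0$. For a suitable real $t$, the vector $a(d+te)$ is nonnegative and its support is a proper subset of $S$. Then $d+te$ is also a feasible descent direction for $P_\tau$, a contradiction.

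Let $J$ consist of the biactive indices $i$ for which $y_i$ or $w_i$ increases along $d$. Then $|J|\le|S|\le\kappa(z)+1$. At every other biactive index, both variables stay zero along $d$. So $d$ is feasible for $P_\sigma$ whenever $\sigma\in\Sigma(z)$ agrees with $\tau$ on $J$. □

A subset of $\{0,1\}^\beta$ is *$(\beta,k)$-universal* if its projection on any $k$ coordinates is all of $\{0,1\}^k$. Such a set can be listed deterministically in time $2^kk^{O(\log k)}\beta^{O(1)}$ [14].

THEOREM 5.1. *Let $F$ be a convex quadratic that is bounded below on $\mathcal F$. Suppose that the data and the feasible point $z_0$ are rational, with total encoding length $L$. Then Algorithm 3.1 finds an exact locally optimal solution in expected time*

$$
\big(2^{m/2}+2^{\kappa+O(\log^2(\kappa+2))}\big)\,L^{O(1)} .
$$

*This is $2^{m/2}L^{O(1)}$ whenever $\kappa\le0.49\,m$, and in particular for nondegenerate constraints.*

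*Proof.* Each subproblem is a convex quadratic program formed from the input data, so it is solved exactly in time $L^{O(1)}$ [11]. In particular, all iterates have polynomial encoding length. The sets $W_k$ are subcubes and are easily enumerated. By the proof of Lemma 4.1, a pattern belongs to at most two of them.

Let $z_1$ have $\beta$ biactive indices, and put $k=\min\{\beta,\kappa(z_1)+1\}$. Identify $\Sigma(z_1)$ with $\{0,1\}^\beta$ and list a $(\beta,k)$-universal set, taking the single pattern if $\beta=0$. For each listed pattern, check the first-order condition of Lemma 2.1 by linear programming. By Lemma 5.1 this is a correct descent test. The time bound now follows from Theorem 4.1(a). □

REMARK 5.1. Some restriction on degeneracy is needed for such a running time, unless the strong exponential time hypothesis [10] fails for randomized algorithms. This follows from the familiar homogenization of satisfiability; compare [16, 18]. Given a formula in conjunctive normal form with $m$ variables, take one variable $0\le x\le1$, the objective $F=-x$, and $w_i=x-y_i$. For each clause, require that the $y_i$ of its positive literals and the $w_i$ of its negative literals sum to at least $x$.

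The origin is feasible. If the formula is unsatisfiable, it is the only feasible point, and otherwise it is not locally optimal. So a running time of $(2-\varepsilon)^mL^{O(1)}$ for all instances would give the same running time for satisfiability.

## 6. Lower Bounds

In this section a *method* knows the constraints but learns about $F$ only by *requests*. A request is a proper lower semicontinuous convex function $\psi$ with $\operatorname{dom}\psi\subseteq D$. The answer is a minimizer of $F+\psi$, together with the germ of $F$ at that point, which includes its value and derivatives. All other computation is free.

Requests cover evaluations at points of $D$, minimization on faces, branch-and-bound relaxations, linearized penalty problems and proximal steps. A request is *feasible* if $\operatorname{dom}\psi$ lies in a piece. A method *succeeds* when an answer is a locally optimal solution. A method that merely names such a solution succeeds with one more request. Our algorithms and that of [19] use only feasible requests.

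Throughout the section, $\mathcal F$ is nonempty and the constraints are nondegenerate.

### 6.1. A family of convex objectives

Fix a positive integer $R$. A *labelling* of $G$ gives each vertex $\sigma$ a value $f(\sigma)\in\{1,\dots,R\}$ and a pointer $\pi(\sigma)$. Either $\pi(\sigma)$ is a neighbor with smaller value, or $\pi(\sigma)=\sigma$, in which case $\sigma$ is a *sink*. A *query* at $\sigma$ reveals $f(\sigma)$ and $\pi(\sigma)$. We associate an objective with each labelling.

For each vertex $\sigma$, and each $\tau$ equal or adjacent to $\sigma$, fix a point $g_{\sigma\tau}$ with $\Sigma(g_{\sigma\tau})=\{\sigma,\tau\}$. To obtain it, start at any point of $P_\sigma\cap P_\tau$. By nondegeneracy, a small step preserves the equations defining this intersection and makes all other active inequalities strict. We call these finitely many points *gates*.

Choose $\Lambda$ larger than the norm of every gate. For a gate $g$ put

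$$
\hat g=g+\frac{g}{\sqrt{\Lambda^2-\|g\|^2}},\qquad
q_g(z)=\varepsilon\Big(\tfrac12\|z\|^2+\Lambda\sqrt{1+\|z-\hat g\|^2}\Big).
$$

The function $q_g$ is smooth and $\varepsilon$-strongly convex, and $\nabla q_g(g)=0$. Moreover $|q_g-q_{g'}|\le\varepsilon\Lambda\|\hat g-\hat g'\|$ everywhere. Fix $\varepsilon>0$ so that $|q_g-q_{g'}|\le1$ for all gates $g,g'$, and let $q$ be one of these functions.

Put $B=3R+3$ and $H_\sigma=Kh_\sigma$, where $K>0$ is so large that $H_\sigma(g)\ge7B$ for every $\sigma\in V$ and every gate $g\notin P_\sigma$. The *fixed functions* are $q$ and

$$
c_\Theta=q+7B-\sum_{\sigma\in\Theta}H_\sigma\qquad(\Theta\subseteq V,\ |\Theta|=3).
$$

They do not depend on the labelling. The label of $\sigma$ determines

$$
g(\sigma)=g_{\sigma\pi(\sigma)},\qquad \ell_\sigma=3f(\sigma)+q_{g(\sigma)}-H_\sigma .
$$

We combine these functions by the regularized maximum [6, Lemma I.5.18],

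$$
M(t_1,\dots,t_k)=E\big[\max_j(t_j+\xi_j)\big],
$$

where the $\xi_j$ are independent with a common smooth even density supported in $[-\frac12,\frac12]$. This function is smooth, is at least $\max_jt_j$, and equals $t_1$ when $k=1$. Adding an argument cannot decrease it. An argument that is at least $1$ below another can be omitted.

For $S\subseteq V$, let $F_S$ be the regularized maximum of the fixed functions and the functions $\ell_\sigma$ with $\sigma\in S$. Each $F_S$ is $C^\infty$. It is $\varepsilon$-strongly convex, since maxima and averages preserve this property. The objective of the labelling is $F=F_V$.

For $z\in D$ define

$$
N(z)=\{\sigma\in V\mid H_\sigma(z)\le2B\},\qquad
A(z)=\begin{cases}\{\sigma\in V\mid H_\sigma(z)\le B\}&\text{if }|N(z)|\le2,\\ \emptyset&\text{otherwise.}\end{cases}
$$

On $D$ we have $\ell_\sigma\le q+B-2-H_\sigma$. If $H_\sigma(z)>B$, this gives $\ell_\sigma(z)\le q(z)-2$. If $N(z)$ contains a triple $\Theta$, then $c_\Theta(z)\ge q(z)+B\ge\ell_\sigma(z)+2$ for every $\sigma$. By continuity,

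$$
F_S=F_{S\cap A(z)}\quad\text{near }z,\qquad\text{for all }z\in D,\ S\subseteq V.\tag{6.1}
$$

Also, directly from the definition,

$$
\ell_\rho\le\ell_\sigma-2\quad\text{on }P_\sigma,\qquad\text{if }f(\rho)<f(\sigma).\tag{6.2}
$$

LEMMA 6.1. *The unique minimizer of $F$ on $P_\sigma$ is $g(\sigma)$. The locally optimal solutions are exactly the points $g(\sigma)$ for which $\sigma$ is a sink.*

*Proof.* Let $g=g(\sigma)$. Then $\ell_\sigma(g)\ge q(g)+2$. Every triple $\Theta$ contains a pattern outside $\Sigma(g)$, so $c_\Theta(g)\le q(g)$. For $\rho\notin\Sigma(g)$ we have $\ell_\rho(g)\le q(g)-2$. If $\pi(\sigma)\ne\sigma$, then (6.2) applies to $\rho=\pi(\sigma)$. Thus $F(g)=\ell_\sigma(g)$. On $P_\sigma$ we have $F\ge\ell_\sigma=3f(\sigma)+q_g$, and the last function is minimized only at $g$. This proves the first statement.

By Lemma 2.1, every locally optimal solution is some $g(\sigma)$. If $\sigma$ is a sink, then $\Sigma(g(\sigma))=\{\sigma\}$, so $g(\sigma)$ is locally optimal. If $\tau=\pi(\sigma)\ne\sigma$, then $g=g(\sigma)$ lies in $P_\tau$ and

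$$
v(\tau)=\ell_\tau(g(\tau))\le\ell_\tau(g)\le F(g)-2 .
$$

So $g$ is not locally optimal. □

The next lemma shows that relaxations and penalties reveal very little about these objectives.

LEMMA 6.2. *Every request can be answered with at most three queries. If the answer is locally optimal, one of the queried vertices is a sink.*

*Proof.* Let $z_S$ be the unique minimizer of $F_S+\psi$. It is determined by the labels on $S$. By convexity, if $F_S=F_{S'}$ near $z_S$, then $z_S=z_{S'}$. In view of (6.1), it suffices to find a queried set $S$ with $A(z_S)\subseteq S$. The answer is then $z_S$ with the germ of $F_S$.

Let $z^0=z_\emptyset$. If $A(z^0)=\emptyset$, we are done. Otherwise $S=N(z^0)$ has at most two elements. Query them and let $z^1=z_S$. If $A(z^1)\subseteq S$, we are done. Otherwise query some $\rho\in A(z^1)\setminus S$, and put $S'=S\cup\{\rho\}$ and $z^2=z_{S'}$. We claim that $A(z^2)\subseteq S'$.

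First, $\rho\in A(z^2)$. If not, then $F_{S'}=F_S$ near $z^2$ by (6.1), so $z^2=z^1$, contrary to $\rho\in A(z^1)$. It follows that $|N(z^2)|\le2$. It also follows that $z^2\ne z^0$, since $\rho\notin N(z^0)$.

Now let $u=\frac12(z^0+z^2)$. If $A(u)$ were empty, then, since $z^0$ is the unique minimizer of $F_\emptyset+\psi$,

$$
(F_{S'}+\psi)(u)=(F_\emptyset+\psi)(u)<(F_\emptyset+\psi)(z^2)\le(F_{S'}+\psi)(z^2).
$$

This contradicts the definition of $z^2$. Hence $H_\sigma(u)\le B$ for some $\sigma\in V$. Since $H_\sigma$ is affine and nonnegative on $D$, it is at most $2B$ at both $z^0$ and $z^2$. Thus $\sigma\in S\cap N(z^2)$. Therefore $N(z^2)=\{\sigma,\rho\}\subseteq S'$, which proves the claim.

In every case, all of $A(z)$ has been queried for the answer $z$. If $z$ is locally optimal, then $z=g_{\sigma\sigma}$ for a sink $\sigma$, and $A(z)=\{\sigma\}$. □

### 6.2. Deterministic methods on a given constraint system

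THEOREM 6.1. *Let the constraints be feasible and nondegenerate, and let $\delta$ be the least treedepth of a component of $G$. For every deterministic method there is a strongly convex $C^\infty$ objective on which it needs at least $\delta/3$ requests. If the method makes only feasible requests, the bound improves to $\delta$, and Algorithm 3.2 attains this number.*

*Proof.* Take $R=|V|$. We use an adversary of the kind introduced in [12]. In each component of $G$ it keeps a connected set $C$ of unlabelled vertices, initially the whole component. A query at a labelled vertex is answered by its label.

For a query at $\sigma\in C$ with $|C|\ge2$, choose a component $C'$ of $C-\sigma$ with $\operatorname{td}(C')\ge\operatorname{td}(C)-1$. The set $C\setminus C'$ is connected. Direct a spanning tree of it towards $\sigma$, and let $\sigma$ point to a neighbor in $C'$. Give the vertices of $C\setminus C'$ the largest unused values, decreasing along the pointers. Then replace $C$ by $C'$.

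Before each of the first $\delta-1$ queries, every such set $C$ has treedepth at least two, so the rule applies. Afterwards, complete the labelling along a rooted spanning tree of each remaining set. No vertex labelled during these queries is a sink. By Lemma 6.2, fewer than $\delta/3$ requests cannot succeed on the resulting objective.

For a feasible request with $\operatorname{dom}\psi\subseteq P_\sigma$, query only $\sigma$, and let $S$ be the set of vertices labelled so far. All other vertices will receive values below $f(\sigma)$. By (6.2), the final objective coincides with $F_S$ near every point of $P_\sigma$. So this one query determines the answer. During the first $\delta-1$ requests $\sigma$ is not a sink, and by Lemma 6.1 the piece $P_\sigma$ contains no locally optimal solution.

Finally, apply Theorem 4.1(b) to a component $\Gamma$ of treedepth $\delta$. □

### 6.3. The worst case in terms of $m$

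We need a lower bound for queries that also reveal a pointer. The walk in the proof is Aaronson's [1]. We analyze it directly so that no power of $m$ is lost.

LEMMA 6.3. *Let $k$ be an integer with $1\le k\le2^{m/2}/6$, and let $R=8k+m$. There is a random labelling of $Q_m$ for which every deterministic strategy with $k$ queries hits a sink with probability at most $1/2$.*

*Proof.* Put $T=8k-1$ and $X_0=0$. For $0\le t<T$, obtain $X_{t+1}$ from $X_t$ by replacing coordinate $1+(t\bmod m)$ with an independent fair bit. Given $X_0,\dots,X_t$, the vertex $X_{t+j}$ is uniform on a set of $2^j$ vertices for $0\le j\le m$.

For a visited vertex $u$, let $t(u)$ be the time of its last visit. Set $f(u)=T+1-t(u)$ and $\pi(u)=X_{t(u)+1}$, except that $X_T$ is a sink. For an unvisited vertex $u$, set $f(u)=T+1+\sum_iu_i$, and let $\pi(u)$ be $u$ with its first one changed to zero. This is a labelling whose only sink is $X_T$.

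Let $u_1,\dots,u_k$ be the queries. Let $\varphi_i$ be the largest value of $t(u)+1$ over the visited vertices among $u_1,\dots,u_i$, or zero if there are none. Put $a_i=\varphi_i-\varphi_{i-1}$, where $\varphi_0=0$. Hitting the sink means that $\sum_ia_i=8k$.

For $0\le t\le T$, consider also the run in which answers are computed from the visits before time $t$ only, all other vertices being treated as unvisited. Any undefined answer or choice is fixed arbitrarily in advance. The $i$-th query $u_i^t$ of this run is a function of $X_0,\dots,X_t$. If $\varphi_{i-1}\le t$, the first $i-1$ answers of the two runs agree. Hence

$$
\varphi_{i-1}\le t\quad\Longrightarrow\quad u_i=u_i^t.\tag{6.3}
$$

Suppose that some $a_i>m$. Then (6.3) gives $X_s=u_i^{s-m}$ for $s=\varphi_i-1$. For fixed $i$ and $s$ this event has probability at most $2^{-m}$. So the probability that some $a_i>m$ is at most $8k^22^{-m}<1/4$.

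Next fix a sequence $(a_i)\in\{0,\dots,m\}^k$ with sum $8k$, and let $t_i$ be its partial sums. If this sequence occurs, then (6.3) gives

$$
X_{t_i-1}=u_i^{t_{i-1}}\qquad\text{for every }i\text{ with }a_i\ge1 .
$$

The event for index $i$ is determined by $X_0,\dots,X_{t_i-1}$. Its conditional probability given $X_0,\dots,X_{t_{i-1}}$ is at most $2^{1-a_i}$. Conditioning successively, we find that the sequence occurs with probability at most $2^{-7k}$. There are at most $\binom{9k}{k}\le(9e)^k$ such sequences, so together they have probability at most $(9e/128)^k<1/4$. □

THEOREM 6.2. *Let $n=m$, and let the constraints be $x\ge0$, $y\ge0$, $y^Tx=0$. The following statements hold with strongly convex $C^\infty$ objectives.*

*(a) For every randomized method there is an objective on which it succeeds within $2^{m/2}/18$ requests with probability at most $1/2$.*

*(b) For every deterministic method there is an objective on which it needs at least $2^m/(9\sqrt m)$ requests.*

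*(c) There are an objective and an admissible starting point for which the extreme point algorithm of Zhang and Liu solves $2^m-1$ subproblems, whatever choices it makes.*

*Proof.* These constraints are nondegenerate, and $G=Q_m$.

(a) Put $k=3\lfloor2^{m/2}/18\rfloor$. There is nothing to prove if $k=0$. Otherwise fix the random choices of the method and apply Lemmas 6.2 and 6.3. The probability of success on the random labelling is at most $1/2$. Averaging over the choices of the method gives one labelling with the stated property.

(b) Treedepth is at least pathwidth [4], and the pathwidth of $Q_m$ is $\sum_{i=0}^{m-1}\binom{i}{\lfloor i/2\rfloor}$ [5]. The last term alone is at least $2^m/\sqrt{8m}$. Now apply Theorem 6.1.

(c) Let $\sigma_1,\dots,\sigma_{2^m}$ be a Hamiltonian path of $Q_m$. Label it with decreasing values, each vertex pointing to the next and the last being a sink. Start at $g(\sigma_1)$. By Lemma 6.1 this point minimizes $F$ on its smallest face, as Step 0 of [19, Algorithm 3.1] requires.

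The orthant $D$ has only one extreme point. So that algorithm can move only by its Step 12, which minimizes $F$ on a feasible face containing the iterate and a descent direction. For $j<2^m$, the point $g(\sigma_j)$ has exactly $m-1$ positive coordinates. The feasible faces containing it are $P_{\sigma_j}$, $P_{\sigma_{j+1}}$ and their intersection. Only $P_{\sigma_{j+1}}$ allows descent, so the next iterate is $g(\sigma_{j+1})$. The algorithm therefore follows the whole path. □

## 7. Conclusions

Under Assumption 2.1, finite termination for MPLCC can be sharpened to $O(2^{m/2})$ subproblems in expectation, or $O(2^m/\sqrt m)$ deterministically, with no constraint qualification. The extreme point algorithm may need $2^m-1$. Neither of the new orders can be improved by relaxations, convex penalties or proximal steps within $D$. For nondegenerate constraints, the deterministic number of feasible requests is exactly the least treedepth of a component of the piece graph.

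For rational convex quadratic programs with defect at most $0.49\,m$, the randomized bound also gives an expected running time of $2^{m/2}L^{O(1)}$. The lower bounds concern objectives known only through requests, and they leave open whether an explicitly given quadratic objective allows a smaller exponent.
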